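# The Global Error Bound Constant of Robust Phase Retrieval Grows Like $n^{d/2-1}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subdifferential of the real-valued robust phase retrieval objective is globally metrically subregular, and this error bound has been used to analyze the randomized coordinate subgradient method (RCS). The known proof gives no information about the constant. We determine its size for $n$ noiseless Gaussian measurements in a fixed dimension $d$. The population objective has a finite constant, yet the empirical constant deteriorates as data are added. For every $d\ge 11$ it equals $n^{d/2-1}$ up to logarithmic factors, with probability tending to one. The lower bound holds for every $d\ge5$. It rests on the almost sure positivity of an occupation density of a Gaussian gradient field. The upper bound rests on a monotonicity of the subdifferential in the length of one measurement vector. As a consequence, the existing guarantee for RCS admits only step sizes of order at most $n^{-(d-2)}$, up to logarithms. We show that this restriction can be removed.

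## 1 Introduction

An error bound controls the distance to the critical set by the size of a subgradient. For piecewise linear subdifferentials, such bounds follow from general polyhedral arguments [6, 7]. These arguments show that a constant exists. The step sizes and rates derived from the bound, however, depend on its value.

### 1.1 Motivations and problem setup

We study the robust phase retrieval problem

$$
\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n\big|(a_i^\top x)^2-b_i^2\big|. \tag{1}
$$

Let $\overline{\mathbb X}=\{x:0\in\partial f(x)\}$. Zhao, Chen, Zhu and Li [1, Proposition 4.1] proved that

$$
\kappa_n:=\sup_{x\notin\overline{\mathbb X}}\ \frac{\operatorname{dist}(x,\overline{\mathbb X})}{\operatorname{dist}(0,\partial f(x))}
$$

is finite whenever the $a_i$ span $\mathbb R^d$. Their complexity bound for RCS [1, Theorem 6.1(b)] then applies to (1) with step sizes of order at most $\kappa_n^{-2}$.

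We ask how large $\kappa_n$ is on typical data. We use the standard model in which the $a_i\sim\mathcal N(0,I_d)$ are independent and $b_i=|a_i^\top x^\star|$. Since $\kappa_n$ is unchanged when $x^\star$ is rescaled, we take $\|x^\star\|=1$.

The corresponding constant of $\mathbb Ef$ is finite (Lemma 2.1), so one might expect $\kappa_n$ to stay bounded. The critical set of $\mathbb Ef$ contains a sphere, along which the sampling error is of order $n^{-1/2}$, so a second guess is $\kappa_n\approx\sqrt n$. The true exponent grows linearly with the dimension.

### 1.2 Main contributions

(a) For every fixed $d\ge5$, we prove that $\kappa_n\ge n^{d/2-1}/\operatorname{polylog}n$ with probability tending to one (Theorem 4.1). The bound is attained at points where $f$ is differentiable.

(b) For every fixed $d\ge11$, we prove the matching upper bound (Theorem 5.1). In particular,

$$
\frac{\log\kappa_n}{\log n}\longrightarrow\frac d2-1\qquad\text{in probability.}
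$$

For $5\le d\le10$ we obtain only the upper exponent $d/2$.

(c) We deduce that the step size condition of [1] is prohibitive for (1). A short argument replaces it by a condition that does not involve $\kappa_n$ (Proposition 6.1).

### 1.3 Related works

*The landscape of robust phase retrieval.* Sharpness of (1) around $\pm x^\star$, and its algorithmic consequences, are established in [2, 3, 5]. Subregularity on annuli around the signal is studied in [8] for noisy data. These properties concern the solutions and do not deteriorate as $n$ grows. Davis, Drusvyatskiy and Paquette [3] found the critical points of $\mathbb Ef$ and showed that those of $f$ lie near them. Our Lemma 2.1 is a quantitative form of their computation. Wang, Díaz and Jiang [4] showed that the benign second-order landscape of $\mathbb Ef$ does not carry over to $f$. Instability at the injectivity threshold [9] is a different phenomenon, caused by having too few measurements. To our knowledge, finiteness [1] is the only earlier result on $\kappa_n$.

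*Probabilistic techniques.* Constructing occupation densities of Gaussian fields by second moments is classical [10, 11]. We need almost sure positivity at the particular level zero, and convergence of the empirical occupation density at a very fine resolution. In the upper bound we expose one random weight last and show that it is unlikely to lie near a threshold. This idea is borrowed from the isolation lemma [12] and its use in smoothed analysis [13].

### 1.4 Notation

Throughout, $d\ge5$ is fixed, $m=d-2$, and $n$ is large. Positive constants $c,C$ depend only on $d$, and in Sections 3.3 and 4 also on a parameter $K$. The symbol $\widetilde{\mathcal O}$ hides such a constant and a power of $\log n$ whose exponent depends only on $d$. An event is *negligible* if its probability is $\mathcal O(n^{-k})$ for every $k$.

Write $a_i=\sqrt{w_i}\,\theta_i$, where $\theta_i$ is uniform on the unit sphere and $w_i\sim\chi^2_d$ is independent of $\theta_i$. A generic copy is $(w,\theta)$. The one- and two-dimensional marginals of $\theta$ have bounded densities, so

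$$
\mathbb P(|\theta^\top p|\le s)\le\frac{Cs}{\|p\|},\qquad
\mathbb P(|\theta^\top p|\le s,\ |\theta^\top q|\le s')\le\frac{Css'}{\|p\wedge q\|}. \tag{2}
$$

## 2 Preliminaries

### 2.1 The subdifferential and the hyperplane arrangement

Let $H_i^\pm=\{x:\theta_i^\top(x\mp x^\star)=0\}$, $H_i=H_i^+\cup H_i^-$, and $I(x)=\{i:x\in H_i\}$. With $\operatorname{sign}0=0$, put

$$
\sigma_x(\theta)=\operatorname{sign}\big((\theta^\top x)^2-(\theta^\top x^\star)^2\big),\qquad u_x(\theta)=\sigma_x(\theta)(\theta^\top x)\,\theta .
$$

Let $\Xi(x)$ be the set of $\xi\in[-1,1]^n$ with $\xi_i=\sigma_x(\theta_i)$ for $i\notin I(x)$. Define

$$
M(\xi)=\sum_i\xi_iw_i\theta_i\theta_i^\top,\qquad R(x)=\min_{\xi\in\Xi(x)}\|M(\xi)x\|,\qquad S(x)=\sum_iw_iu_x(\theta_i).
$$

By the chain rule, $\partial f(x)=\frac2n\{M(\xi)x:\xi\in\Xi(x)\}$. Hence $R$ is lower semicontinuous, the points $0$ and $\pm x^\star$ are critical, and

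$$
\kappa_n=\frac n2\sup_{x\notin\overline{\mathbb X}}\frac{\operatorname{dist}(x,\overline{\mathbb X})}{R(x)}. \tag{3}
$$

Off the hyperplanes, $R(x)=\|S(x)\|$.

Almost surely any $d$ of the $\theta_i$ are linearly independent. Also $|I(x)|\le d$ for all $x\ne\pm x^\star$, since $d$ hyperplanes determine a point and a further independent one misses it unless it is $\pm x^\star$. Finally, for each $\xi\in\{\pm1\}^n$, $\det M(\xi)$ is a nonzero polynomial in the $a_i$. Almost surely all these matrices are therefore invertible, and

$$
\overline{\mathbb X}\subset\{0\}\cup\bigcup_iH_i. \tag{4}
$$

### 2.2 The population objective

Let $\bar M(x)=\mathbb E[\sigma_x(\theta)w\theta\theta^\top]$ and $\mu(x)=\bar M(x)x$. Then $\nabla\mathbb Ef=2\mu$ away from $\pm x^\star$. Let $\mathbb S$ be the unit sphere of $(x^\star)^\perp$, which has dimension $m$.

**Lemma 2.1 (the critical sphere; cf. [3]).** *There are $r_\star\in(0,1)$ and $z_0>0$ with the following properties. Put $x(t,z)=(r_\star+z_1)t+z_2x^\star$ for $t\in\mathbb S$ and $z\in\mathbb R^2$. The set $U=\{x(t,z):t\in\mathbb S,\ \|z\|\le z_0\}$ lies in the open unit ball and misses the line $\mathbb Rx^\star$. Moreover:*

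*(a) $\|\mu(x)\|\ge c\|x\|$ for $x\notin U\cup\{\pm x^\star\}$.*

*(b) On $U$, the map $\bar M$ is smooth and $\mu(x(t,z))=h_1(z)t+h_2(z)x^\star$, where $h(0)=0$ and $\|h(z)-h(z')\|\ge c\|z-z'\|$.*

*(c) $v^\top\bar M(x)v\le-c\|v\|^2$ for $x\in U$ and $v\perp x$.*

The proof is in Appendix A.1. Parts (a) and (b) give a global error bound for $\mathbb Ef$, whose critical set is $\{0,\pm x^\star\}\cup r_\star\mathbb S$.

### 2.3 Uniform estimates

Put $r_n=(\log n)^{11}/n$. The next lemma is proved in Appendix A.2.

**Lemma 2.2 (a good event).** *There is an event $\mathcal E$, with negligible complement, on which the following hold.*

*(E.1) All $w_i\le\log^2n$. Every ball of radius $r$ centered in $U$ meets at most $C(nr+\log^2n)$ of the $H_i$.*

*(E.2) For every $x\in U$, the segment $[x,(1+r_n)x]$ meets some $H_i$.*

*(E.3) $\|M(\xi)-n\bar M(x)\|\le\sqrt n\log n$ for all $x\neq\pm x^\star$ and $\xi\in\Xi(x)$.*

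*(E.4) For all $x,x'\in U$ and $\xi\in\Xi(x)$,*

$$
\|M(\xi)x-S(x')-n(\mu(x)-\mu(x'))\|\le C(\log n)^5\sqrt{1+n\|x-x'\|}.
$$

Suppose that $\mathcal E$ holds, $x\in U$ and $\xi\in\Xi(x)$. By (E.3) and Lemma 2.1(c), $\|M(\xi)\|\le Cn$, and $v^\top M(\xi)v\le-cn\|v\|^2$ for $v\perp x$. Thus $M(\xi)$ has $d-1$ eigenvalues below $-cn$. Writing $v_\perp$ for the component of $v$ orthogonal to $x$, we also get

$$
v^\top M(\xi)v\le-cn\|v_\perp\|^2+C\|M(\xi)x\|\,\|v\|^2\qquad\text{for all }v. \tag{5}
$$

## 3 Analytical Results

### 3.1 A density lemma

The hyperplanes depend only on the directions $\theta_i$. Given the directions, $S(x)$ is linear in the independent weights $w_i$. This gives density bounds valid at arbitrarily small scales.

**Lemma 3.1 (smoothing by the weights).** *Fix $p\geq1$. Let $u=u^{(n)}$ be an $\mathbb R^p$-valued function with $n\mathbb E[u(\theta)u(\theta)^\top]\succeq cI$ and $\|u\|^2\le C/\log^2n$. Put $Y=\sum_iw_iu(\theta_i)$.*

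*(a) Outside a negligible event determined by the directions, the conditional density of $Y$ given the directions is bounded by a constant.*

*(b) If $Y$ converges in law, then the density of $Y$ restricted to the complement of that event converges uniformly to the density of the limit.*

*Proof.* By the matrix Chernoff bound [14], $\sum_iu(\theta_i)u(\theta_i)^\top\succeq\frac c2I$ outside an event of probability at most $p\exp(-c'\log^2n)$. For large $n$ we also have $(\omega^\top u)^2\le c\|\omega\|^2/(2p)$ for all $\omega$. Outside this event, concavity of $s\mapsto\log(1+4s)$ bounds the modulus of the conditional characteristic function:

$$
\prod_i\big(1+4(\omega^\top u(\theta_i))^2\big)^{-d/4}\le\big(1+2c\|\omega\|^2/p\big)^{-pd/4}.
$$

The right side is integrable on $\mathbb R^p$. Fourier inversion gives (a), and dominated convergence gives (b). ∎

By compactness, $\mathbb E[u_xu_x^\top]\succeq cI$ on $U$. So the lemma applies to $n^{-1/2}S(x)$, uniformly in $x\in U$.

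### 3.2 Nondegeneracy at two points

**Lemma 3.2 (increments).** *Let $x=x(t,z)$ and $x'=x(t',z')$ lie in $U$, and put $r=\|x-x'\|$. Then $\mathbb E\|u_{x'}-u_x\|^2\le Cr$. If $0<r\le\min\{\|x+x'\|,\|t-t'\|\}$, then*

$$
\mathbb E\Big(\omega^\top u_x+\omega'^\top\frac{u_{x'}-u_x}{\sqrt r}\Big)^2\ge c\,(\|\omega\|^2+\|\omega'\|^2)\qquad\text{for all }\omega,\omega'. \tag{6}
$$

*Proof.* We have $\sigma_x(\theta)=\operatorname{sign}(\theta^\top(x-x^\star))\operatorname{sign}(\theta^\top(x+x^\star))$. By (2), $\mathbb P(\sigma_x\ne\sigma_{x'})\le Cr$, which gives the first claim.

If (6) fails, take a convergent sequence of admissible $(x,x',\omega,\omega')$ with $\|\omega\|^2+\|\omega'\|^2=1$ along which its left side tends to zero.

Suppose first that $r$ has a positive limit. In the limit $x'\ne\pm x$, so the pairs of lines $\{\mathbb R(x\pm x^\star)\}$ and $\{\mathbb R(x'\pm x^\star)\}$ differ. Hence $\sigma_x=-\sigma_{x'}$ on a nonempty open set. Also $\sigma_x=\sigma_{x'}$ near $\theta=x^\star$. Both polynomials

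$$
(\omega-\omega'/\sqrt r)^\top\theta\ (\theta^\top x)\ \pm\ (\omega'/\sqrt r)^\top\theta\ (\theta^\top x')
$$

therefore vanish identically. This forces $\omega=\omega'=0$, a contradiction.

Suppose now that $r\to0$. On $\{\sigma_x=\sigma_{x'}\}$ the expression being squared is $\omega^\top u_x+\mathcal O(\sqrt r)$. Hence $\omega\to0$ and $\|\omega'\|\to1$. Since $x-x^\star$ and $x+x^\star$ are uniformly nonparallel, we can choose the sign so that $p=x\mp x^\star$ satisfies $\|p\wedge\omega'\|\ge c$.

The angle between $p$ and $p'=x'\mp x^\star$ is at least $c\|t-t'\|\ge cr$. So $\theta^\top p$ and $\theta^\top p'$ have opposite signs with probability at least $cr$, and on this event $|\theta^\top p|\le r$. By (2), for a small constant $\eta$, at least half of this probability remains when we also require $|\theta^\top\omega'|\ge\eta$ and $|\theta^\top x|\ge\eta$.

On the remaining event, the other factor $\theta^\top(2x-p)$ has modulus at least $2\eta-r$ and does not change sign. Thus $\sigma_{x'}=-\sigma_x$ there, and the expression has modulus at least $\eta^2/\sqrt r$ for small $r$. Its second moment is then at least $c\eta^4$, a contradiction. ∎

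### 3.3 The limit field and its occupation density

Fix $K\ge1$ and let $\mathcal D=\mathbb S\times\{z\in\mathbb R^2:\|z\|\le K\}$. For $\nu=(t,z)\in\mathcal D$ put

$$
x_\nu=x(t,z/\sqrt n),\qquad\Gamma_n(\nu)=n^{-1/2}S(x_\nu).
$$

Let $W$ be the centered Gaussian process indexed by square-integrable functions of $(w,\theta)$, with $\mathbb E[W(g)W(g')]=\mathbb E[gg']$. Put $\Gamma_0(t)=W(wu_{r_\star t})$, componentwise. By Lemma 2.1(b) and the central limit theorem, the finite-dimensional laws of $\Gamma_n$ converge to those of

$$
\Gamma(\nu)=\Gamma_0(t)+(Dh(0)z)_1\,t+(Dh(0)z)_2\,x^\star .
$$

By Lemma 3.2 and Kolmogorov's criterion, we may take $\Gamma_0$ continuous. The same lemma and the identity $u_{-x}=-u_x$ show that, for $t'\neq\pm t$, the density of $(\Gamma(\nu),\Gamma(\nu'))$ satisfies

$$
p_{\nu,\nu'}\le C\operatorname{dist}(t,\{\pm t'\})^{-d/2}. \tag{7}
$$

This bound is integrable on $\mathcal D^2$, because $d/2<m$.

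Let $\chi_\epsilon$ be the uniform probability density on the ball of radius $\epsilon$ about $0$ in $\mathbb R^d$, and let $\chi_0$ be the point mass at $0$. Define

$$
Y_\epsilon=\int_{\mathcal D}\chi_\epsilon(\Gamma(\nu))\,d\nu\quad(\epsilon>0),\qquad
\Psi(\epsilon,\epsilon')=\iint_{\mathcal D^2}\langle p_{\nu,\nu'},\chi_\epsilon\otimes\chi_{\epsilon'}\rangle\,d\nu\,d\nu'\quad(\epsilon,\epsilon'\geq0).
$$

By (7), $\Psi$ is continuous at $(0,0)$. Since $\mathbb E[Y_\epsilon Y_{\epsilon'}]=\Psi(\epsilon,\epsilon')$, the variables $Y_\epsilon$ converge in $L^2$ as $\epsilon\to0$. Call the limit $Y^K$.

**Lemma 3.3 (positivity).** *$\mathbb P(Y^K>0)\to1$ as $K\to\infty$.*

A second moment bound alone would give only positive probability. To improve it, we use that the tangential part of $\Gamma_0$ is a gradient and so has a zero. This zero supplies a new chance of success at infinitely many scales.

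*Proof.* **Step 1: reduction to a gradient field.** Let $X(t)$ be the projection of $\Gamma_0(t)$ onto the tangent space of $\mathbb S$ at $t$. Put $L_\epsilon=\int_{\mathbb S}\bar\chi_\epsilon(X(t))\,dt$, where $\bar\chi_\epsilon$ is the $m$-dimensional marginal of $\chi_\epsilon$.

On the event $\{1+\sup\|\Gamma_0\|\le K/\|Dh(0)^{-1}\|\}$, integration in $z$ gives $Y_\epsilon=L_\epsilon/|\det Dh(0)|$ for $\epsilon\le1$. The probability of this event tends to one as $K\to\infty$. Hence $L_\epsilon$ converges in probability to some $L$, and it suffices to show that $L>0$ almost surely.

We have $X=\nabla G$, where

$$
G(t)=W\Big(\frac{w}{2r_\star}\big|r_\star^2(\theta^\top t)^2-(\theta^\top x^\star)^2\big|\Big).
$$

The field $G$ is $C^1$, and its law is invariant under the orthogonal group of $(x^\star)^\perp$. Let $t_0$ be a maximizer of $G$, so that $X(t_0)=0$.

**Step 2: frequency bands.** For $j\ge0$, let $G_j$ be the part of $G$ with spherical harmonic degrees in $[2^j,2^{j+1})$, and let $X_j=\nabla G_j$. By invariance, these Gaussian fields are independent.

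Lemma 3.2 gives $\mathbb E\|X(t)-X(t')\|^2\le C\|t-t'\|$. Therefore $G(t)$ differs from its mean over the geodesic sphere of radius $r$ about $t$ by $\mathcal O(r^{3/2})$ in $L^2$, since the linear term averages to zero. Taking this mean multiplies harmonics of degree $k$ by the normalized Gegenbauer polynomial $P_k(\cos r)$, and $1-P_k(\cos r)\ge ck^2r^2$ when $kr\le1$. The choice $r=2^{-j-1}$ yields $\mathbb EG_j(t)^2\le C2^{-3j}$.

Each derivative multiplies the $L^2(\mathbb S)$ norm of this band by at most $C2^j$. By invariance, $\mathbb E\|D^kX_j(t)\|^2\le C_k2^{(2k-1)j}$ for all $k\geq0$. Put

$$
N_j(t)=\sup_{\operatorname{dist}(s,t)\le2^{-j}}\big(2^{j/2}\|X_j(s)\|+2^{-j/2}\|DX_j(s)\|\big).
$$

Sobolev's inequality at scale $2^{-j}$ gives $\mathbb EN_j(t)^2\le C$. Gaussian concentration then gives $\mathbb Ee^{N_j(t)}\le C$. The same bounds hold with the radius doubled.

**Step 3: infinitely many good scales.** Apply the exponential Markov inequality to the sum over $j\le J$ of the variables with doubled radius, and take a union bound over a $2^{-J}$-net of $\mathbb S$. By Borel–Cantelli, almost surely

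$$
\sum_{j\le J}N_j(t)\le C_1J\qquad\text{for all }t\text{ and all large }J.
$$

In particular, $\sum_jX_j$ converges uniformly to $X$.

Let $T_J=\sum_j2^{-|j-J|/2}N_j(t_0)$. The last display implies $\sum_{J\le J'}T_J\le C_2J'$ for large $J'$. So $T_J\le2C_2$ for infinitely many $J$. Since $X(t_0)=0$,

$$
\|X_{\le J}(t_0)\|=\|X_{>J}(t_0)\|\le2^{-J/2}T_J.
$$

Within distance $2^{-J}$ of $t_0$, the field $X_{\le J}$ changes by at most $2^{-J}\sum_{j\le J}2^{j/2}N_j(t_0)\le2^{-J/2}T_J$. Consequently, almost surely, infinitely many of the events

$$
A_J=\big\{\|X_{\le J}\|\le4C_22^{-J/2}\text{ on some ball of radius }2^{-J}\big\}
$$

occur. Note that $A_J$ belongs to $\mathcal F_J=\sigma(X_0,\dots,X_J)$.

**Step 4: a fixed chance at each good scale.** By invariance, $X_{>J}(t)$ has covariance $v_JI$ on the tangent space, and $v_J\le C2^{-J}$. For nearby $t,t'$ at distance $r$, identify the tangent spaces by parallel transport. This changes increments by $\mathcal O(r)$ in $L^2$.

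By Lemma 3.2, the covariance of $X(t')-X(t)$ lies between $crI$ and $CrI$. By Step 2, the bands $j\le J$ contribute at most $Cr^22^JI$. So the covariance of $X_{>J}(t')-X_{>J}(t)$ also lies between $crI$ and $CrI$ when $r\le\eta2^{-J}$, for a small constant $\eta$. Taking $r=\eta2^{-J}$ shows that $v_J\ge c2^{-J}$.

The cross-covariance of $X_{>J}(t)$ and $X_{>J}(t')$ commutes with the isometries fixing $t$ and $t'$. It is therefore diagonal in a frame adapted to the geodesic. It follows that the sum and the difference of these two vectors are independent, with covariances adding to $4v_JI$. For $r\le\eta'2^{-J}$, with $\eta'$ a smaller constant, their joint density is thus at most $C(2^{-J}r)^{-m/2}$.

On $A_J$, choose an $\mathcal F_J$-measurable ball $B$ of diameter $\eta'2^{-J}$ on which $\|X_{\le J}\|\le4C_22^{-J/2}$. For $\epsilon\le2^{-J/2}$, the variable $\int_B\bar\chi_\epsilon(X(t))\,dt$ has conditional mean at least $c2^{-mJ/2}$. Its conditional second moment is at most

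$$
C\iint_{B^2}\big(2^{-J}\|t-t'\|\big)^{-m/2}dt\,dt'\le C2^{-mJ}.
$$

The Paley–Zygmund inequality gives $\mathbb P(L_\epsilon\ge c2^{-mJ/2}\mid\mathcal F_J)\ge c$ on $A_J$. Letting $\epsilon\to0$, we obtain $\mathbb P(L>0\mid\mathcal F_J)\ge c$ on $A_J$.

By Lévy's zero–one law, these conditional probabilities converge to $\mathbf 1\{L>0\}$. They are at least $c$ infinitely often, so $L>0$ almost surely. ∎

## 4 Analysis for the Lower Bound

**Theorem 4.1 (lower bound).** *For every $d\ge5$ there is a constant $A$ such that*

$$
\mathbb P\big(\kappa_n\ge n^{d/2-1}(\log n)^{-A}\big)\to1 .
$$

A heuristic count explains the exponent. Small gradients occur in a tube of volume about $1/n$ around $r_\star\mathbb S$, where $\mathbb P(\|S(x)\|\le\delta)\approx(\delta/\sqrt n)^d$. Within a cell of the arrangement $S$ is linear, so a small value of $S$ persists along the ray through $x$. The set $\{\|S\|\le\delta\}$ thus consists of needles of length about $1/n$ and width about $\delta/n$. Dividing volumes predicts $\delta n^{d/2-1}$ needles. By (4), the middle of a needle is at distance at least of order $1/n$ from $\overline{\mathbb X}$. The proof shows that needles do appear once their predicted number exceeds a power of $\log n$.

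*Proof.* Fix $K$. Put $\delta=n^{-m/2}(\log n)^{A'}$ and $\epsilon_n=\delta/\sqrt n$, with $A'$ chosen below. Define

$$
Y_{n,\epsilon}=\int_{\mathcal D}\chi_\epsilon(\Gamma_n(\nu))\,d\nu,\qquad Z_n=Y_{n,\epsilon_n}.
$$

Since $\chi_{\epsilon_n}$ is bounded by a power of $n$, negligible events do not affect the limits of the moments below. Lemma 3.1(a) gives $\mathbb EZ_n\le C$.

**Lemma 4.1 (second moment).** *If $A'$ is large enough, depending only on $d$, then $\limsup_n\mathbb EZ_n^2\le\Psi(0,0)$.*

*Proof.* Work on $\mathcal E$, and write $Z_n^2$ as an integral over pairs $x=x_\nu$, $x'=x_{\nu'}$. The tube $\{x_\nu:\nu\in\mathcal D\}$ is symmetric about the origin, and $S(-x)=-S(x)$. So it suffices to bound the integrand when $r:=\|x-x'\|\le\|x+x'\|$.

*Pairs with $r<r_n$.* By (E.1), the ball $B(x,r_n)$ meets $\widetilde{\mathcal O}(1)$ cells. On each cell, $S$ is a symmetric linear map with $d-1$ eigenvalues below $-cn$. Hence

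$$
\operatorname{vol}\{x'\in B(x,r_n):\|S(x')\|\le\delta\}=\widetilde{\mathcal O}(\delta^{d-1}n^{-d}).
$$

Moreover $d\nu'\le Cn\,dx'$ and $\chi_{\epsilon_n}\le C(\sqrt n/\delta)^d$. These pairs therefore contribute at most $\widetilde{\mathcal O}(n^{-m/2}/\delta)\,\mathbb EZ_n$. This tends to zero for large $A'$.

*Pairs with $r\ge r_n$.* If $\|S(x)\|$ and $\|S(x')\|$ are at most $\delta$, then (E.4) gives $\|\mu(x)-\mu(x')\|=o(r)$. Lemma 2.1(b) gives

$$
\|\mu(x)-\mu(x')\|\ge c\,\frac{\|z-z'\|}{\sqrt n}-\frac{Cr}{\sqrt n}.
$$

Thus $\|z-z'\|/\sqrt n=o(r)$. Since $r_\star<1$, it follows that $r\le\|t-t'\|$, and (6) applies.

Use Lemma 3.1(a) with $u=n^{-1/2}\big(u_x,(u_{x'}-u_x)/\sqrt r\big)$, for which $\|u\|^2\le C/(nr_n)$. We obtain

$$
\mathbb E\big[\chi_{\epsilon_n}(\Gamma_n(\nu))\,\chi_{\epsilon_n}(\Gamma_n(\nu'));\mathcal E\big]\le Cr^{-d/2}\le C\operatorname{dist}(t,\{\pm t'\})^{-d/2}.
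$$

For fixed $\nu,\nu'$ with $t'\ne\pm t$, the left side tends to $p_{\nu,\nu'}(0,0)$ by Lemma 3.1(b). Dominated convergence proves the lemma. ∎

We return to the theorem. Fix $\epsilon>0$. The variables $Y_{n,\epsilon}$ are uniformly bounded, and convergence of the finite-dimensional laws gives convergence of all their moments. So $Y_{n,\epsilon}\to Y_\epsilon$ in law. Lemma 3.1(b) and Fatou's lemma give $\liminf_n\mathbb E[Z_nY_{n,\epsilon}]\ge\Psi(0,\epsilon)$. Together with Lemma 4.1, this yields

$$
\limsup_n\mathbb E(Z_n-Y_{n,\epsilon})^2\le\Psi(0,0)-2\Psi(0,\epsilon)+\Psi(\epsilon,\epsilon).
$$

The right side tends to zero with $\epsilon$. Hence $Z_n\to Y^K$ in law.

Let $Z_n'$ be the part of $Z_n$ coming from points $x_\nu$ within $1/(n\log n)$ of $\bigcup_iH_i$. For each $\nu$, this condition depends only on the directions and has probability $\mathcal O(1/\log n)$, by (2). Lemma 3.1(a) gives $\mathbb EZ_n'\to0$. Consequently,

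$$
\liminf_n\mathbb P(Z_n-Z_n'>0)\ge\mathbb P(Y^K>0).
$$

If $Z_n>Z_n'$, some $x\in U$ has $R(x)\le\delta$ and is at distance at least $1/(n\log n)$ from all the hyperplanes. By (3) and (4), $\kappa_n\ge1/(2\delta\log n)$. This bound does not depend on $K$. Letting $K\to\infty$ and using Lemma 3.3 proves the theorem with $A=A'+2$. ∎

## 5 Analysis for the Upper Bound

**Theorem 5.1 (upper bound).** *For every $d\ge11$ there is a constant $A$ such that*

$$
\mathbb P\big(\kappa_n\le n^{d/2-1}(\log n)^A\big)\to1 .
$$

*For $5\le d\le10$, the same holds with $n^{d/2}$ in place of $n^{d/2-1}$.*

A union bound over the faces of the arrangement gives the exponent $d/2$. To gain the last factor of $n$, we must show that nearly critical points are rarely far from $\overline{\mathbb X}$. The key observation is that, for $x\in H_i$, the set $\partial f(x)$ grows with $w_i$. All faces contained in $H_i$ can then be handled by one monotone function of $w_i$.

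*Proof.* Let $\mathcal T$ be the tube of radius $(\log n)^2/\sqrt n$ around $r_\star\mathbb S$. On $\mathcal E$, it contains every $x\in U$ with $R(x)\le1$, by (E.3) and Lemma 2.1(b). Cover $\mathcal T$ by $\widetilde{\mathcal O}(n^{d-1})$ closed cubes $Z\subset U$ of diameter $1/n$, with centers $x_Z$.

For $x\in Z$, let $F(x)$ be the closed face of the arrangement whose relative interior contains $x$. We call $P=(F(x)\cap Z)\times\Xi(x)$ a *piece* of $Z$. If $(y,\xi)\in P$, then $\xi\in\Xi(y)$. The map $(y,\xi)\mapsto M(\xi)y$ is affine on $P$, because $\theta_i^\top y$ is constant there for $i\in I(x)$. Its image is a convex polytope, whose distance from $0$ we denote by $R_P$. We say that $Z$ has a *$\delta$-near miss* if $0<R_P\le\delta$ for one of its pieces.

We first prove two lemmas about a single cube.

**Lemma 5.1 (near misses).** *Let $\delta\le1$. Outside a negligible event determined by the directions,*

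$$
\mathbb P(\mathcal E\text{ holds and }Z\text{ has a }\delta\text{-near miss}\mid\theta_1,\dots,\theta_n)=\widetilde{\mathcal O}(\delta n^{-d/2}).
$$

*Proof.* Condition also on the weights of those $i$ for which $H_i$ meets $Z$. By (E.1), we may assume that there are $\widetilde{\mathcal O}(1)$ such indices, each of weight at most $\log^2n$. There are then $\widetilde{\mathcal O}(1)$ pieces, and we fix one of them, $P$.

The other indices contribute to $M(\xi)$ a symmetric matrix $Q$ that is constant on $Z$. Put $p=d(d+1)/2$, and apply Lemma 3.1(a) to $u(\theta)=n^{-1/2}\sigma_{x_Z}(\theta)\theta\theta^\top$, set to zero when a hyperplane of $\theta$ meets $Z$. It shows that $Q$ has density at most $Cn^{-p/2}$. On $\mathcal E$, we have $\|Q-n\bar M(x_Z)\|\le2\sqrt n\log n$.

Choose a linear map $\Theta$ from $\mathbb R^d$ to the symmetric matrices, of norm at most $C$, with $\Theta(v)x_Z=v$. Write $Q=Q'+\Theta(v)$, where $v=Qx_Z$. Then $Q'$ ranges over a set of $(p-d)$-dimensional volume $\widetilde{\mathcal O}(n^{(p-d)/2})$. A near miss forces $\|v\|=\widetilde{\mathcal O}(1)$, because $\|Q\|\le Cn$ and $Z$ has diameter $1/n$. It remains to show that, for fixed $Q'$, those $v$ in this range with $0<R_P\le\delta$ have volume $\widetilde{\mathcal O}(\delta)$.

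For such a $v$, let $e$ be the unit vector pointing to the point of the polytope nearest to $0$. Choose a signed coordinate vector $q$ with $e^\top q\ge d^{-1/2}$. By convexity, every point of the polytope has inner product at least $R_P$ with $e$. Replacing $v$ by $v+sq$, with $s>0$, moves every such point by $s(q+\mathcal O(1/n))$. Hence it increases $R_P$ by at least $s/(2\sqrt d)$.

The vectors $v$ assigned to a given $q$ therefore meet each line parallel to $q$ in a set of diameter at most $2\sqrt d\,\delta$. Fubini's theorem completes the proof. ∎

Put $\beta_i=|\theta_i^\top x^\star|$, and let $D_I$ be the $|I|$-dimensional volume spanned by $\{\theta_i\}_{i\in I}$. Call $Z$ *$s$-degenerate* if $\beta_i^2D_{I(x)}\le s$ for some $x\in Z$ and some $i\in I(x)$. This property depends only on the directions.

**Lemma 5.2 (degenerate cubes).** *$\mathbb P(Z\text{ is }s\text{-degenerate})\le Cs^{2/5}$.*

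*Proof.* Fix $k\le d$, let $I=\{1,\dots,k\}$, and choose one of $H_j^\pm$ for each $j\in I$. By Markov's inequality and a union bound over $\mathcal O(n^k)$ such choices, it suffices to show that

$$
\mathbb E\big[\beta_1^{-4/5}D_I^{-2/5};\ \text{the chosen hyperplanes have a common point in }Z\big]\le Cn^{-k}. \tag{8}
$$

On this event $|\theta_j^\top p_j|\le1/n$, where $p_j=x_Z\mp x^\star$. Also, $D_I$ is the product of the distances from $\theta_j$ to the span of $\theta_1,\dots,\theta_{j-1}$. We integrate out $\theta_k,\dots,\theta_1$ in turn and show that each contributes a factor $C/n$.

If $j=d$, the earlier hyperplanes meet in a line. Let $q$ be its unit direction and $y$ one of its points in $Z$. The relevant distance is $|\theta_d^\top q|$, and the event requires $|\theta_d^\top(y\mp x^\star)|\le|\theta_d^\top q|/n$. By (2), the range $|\theta_d^\top q|\in[2^{-l-1},2^{-l}]$ contributes at most $C2^{2l/5}2^{-l}/n$. The sum over $l\geq0$ is at most $C/n$.

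If $2\le j\le d-1$, the distance is at least $|\theta_j^\top q|$, where $q$ is a unit vector orthogonal to $\theta_1,\dots,\theta_{j-1}$ and to $p_j$. By (2), $\mathbb E[|\theta_j^\top q|^{-2/5};|\theta_j^\top p_j|\le1/n]\le C/n$.

If $j=1$, use (2) in the same way with $q=x^\star$ and exponent $4/5$. This proves (8). ∎

We now prove the theorem. Let $\Lambda$ be the claimed bound on $\kappa_n$. In both cases $\Lambda\ge n^{5/2}$. We work on $\mathcal E\cap\{\min_i\beta_i\ge1/(n\log n)\}$, whose probability tends to one by (2). Call $x$ a *witness* if

$$
n\operatorname{dist}(x,\overline{\mathbb X})>\Lambda R(x).
$$

By (3), it suffices to show that witnesses are unlikely to exist.

Outside $U\cup\{\pm x^\star\}$, Lemma 2.1(a) and (E.3) give $R(x)\ge cn\|x\|\ge cn\operatorname{dist}(x,\overline{\mathbb X})$. So a witness lies in $U$. It then satisfies $\operatorname{dist}(x,\overline{\mathbb X})\le\|x\|\le1$ and $R(x)\le n/\Lambda$, and hence lies in $\mathcal T$.

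**Step 1: every witness gives a near miss.** Let $x$ be a witness, let $P$ be its piece in a cube containing it, and let $\xi$ attain $R(x)$. Suppose that $R_P=0$, so that $M(\xi')y=0$ for some $(y,\xi')\in P$. Then $I(x)\ne\emptyset$, since otherwise $M(\xi')$ is invertible.

The vector $v=x-y$ is orthogonal to $\theta_i$ for all $i\in I(x)$, and $\xi-\xi'$ is supported on $I(x)$. Hence $v^\top M(\xi)v=v^\top M(\xi)x$. For $i\in I(x)$ we have $|\theta_i^\top x|=\beta_i$ and $\|x\|\le1$, which gives $\|v_\perp\|\ge\beta_i\|v\|$. Now (5) yields

$$
n\|v\|\le C\beta_i^{-2}R(x)\le Cn^2(\log n)^2R(x)\le\Lambda R(x).
$$

Since $y$ is critical, this contradicts the choice of $x$. Therefore $0<R_P\le R(x)$.

By Lemma 5.1, the probability that there is a witness with $\operatorname{dist}(x,\overline{\mathbb X})\le r$ is at most

$$
\widetilde{\mathcal O}\big(n^{d-1}\cdot(nr/\Lambda)\cdot n^{-d/2}\big)=\widetilde{\mathcal O}\big(nr\cdot n^{m/2}/\Lambda\big),
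$$

up to a negligible term. Taking $r=1$ proves the theorem for $5\le d\le10$. For $d\ge11$, taking $r=8r_n$ disposes of the witnesses within $8r_n$ of $\overline{\mathbb X}$, provided $A$ is large.

**Step 2: replacing a distant witness by a minimizer.** Let $d\ge11$ and let $r_0$ be a small constant. For each remaining witness $x_0$, there is a scale $r=2^{-k}r_0\ge4r_n$, with $k\geq0$ an integer, such that $r\le\operatorname{dist}(x_0,\overline{\mathbb X})\le Cr$. There are $\mathcal O(\log n)$ such scales. Fix one and put $\ell=nr$.

By (E.2), the segment $[x_0,(1+r_n)x_0]$ has a first point $x_1$ in $\bigcup_iH_i$. Linearity along the segment gives

$$
R(x_1)\le2R(x_0)\le\delta:=C\ell/\Lambda .
$$

In particular $x_1\in\mathcal T$. Take a point $y$ with $\|y-x_1\|\le r/16$ from a fixed maximal $r/16$-separated subset of $\mathcal T$. The closed ball $B$ of radius $r/2$ about $y$ lies in $U$ and contains no critical point. For each $H_i$ meeting $B$, define

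$$
V_i=\min_{x\in H_i\cap B}\Big\{R(x)+\frac{8\delta}r\|x-y\|\Big\}.
$$

On $H_i$, the coefficient $\xi_iw_i$ ranges over $[-w_i,w_i]$. Thus $V_i$ is a nonnegative, nonincreasing function of $w_i$ when all other variables are fixed.

Testing $x_1$ shows that $\min_iV_i<2\delta$. Let $x$ attain this minimum. Then $\|x-y\|<r/4$ and $0<R(x)<2\delta$, so $x\in\mathcal T$. Put $I=I(x)$, let $\xi$ attain $R(x)$, and set $e=M(\xi)x/R(x)$.

**Step 3: some $V_i$ decreases at a definite rate.** We claim that, for some $i\in I$, the upper right derivative of $V_i$ with respect to $w_i$ is at most $-c\beta_i^2D_I$.

A small displacement of $x$ orthogonal to $\{\theta_i\}_{i\in I}$ keeps $\xi$ admissible. By minimality, $|e^\top M(\xi)v|\le(8\delta/r)\|v\|$ for all such directions $v$. Hence there are coefficients $\gamma_i$ with

$$
n^{-1}M(\xi)e=\sum_{i\in I}\gamma_i\theta_i+\mathcal O(1/\Lambda).
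$$

Since $\|M(\xi)x\|\le Cn/\Lambda$, the left side has norm at most $C(\|e_\perp\|+1/\Lambda)$. The least singular value of $(\theta_i)_{i\in I}$ is at least $cD_I$. So $\|\gamma\|\le C(\|e_\perp\|+1/\Lambda)/D_I$.

Put $g=\max_{i\in I}|\theta_i^\top e|$. Taking the inner product with $e$ and using (5), we get

$$
\|e_\perp\|^2\le\frac{Cg}{D_I}\Big(\|e_\perp\|+\frac1\Lambda\Big)+\frac C\Lambda,
\qquad\text{and hence}\qquad
\|e_\perp\|\le\frac{Cg}{D_I}+\frac C{\sqrt\Lambda}.
$$

For every $i\in I$, we also have $\beta_i\le|\theta_i^\top x|/\|x\|\le g+\sqrt2\|e_\perp\|$. Since $D_I\le1$ and $\beta_i\ge1/(n\log n)\gg\Lambda^{-1/2}$, it follows that $g\ge c\beta_iD_I$.

Choose $i$ attaining $g$. Optimality of $\xi$ forces $\xi_i=-\operatorname{sign}\big((\theta_i^\top x)(\theta_i^\top e)\big)$. With $x$ and $\xi$ fixed, the derivative of $\|M(\xi)x\|$ in $w_i$ is then $-\beta_ig$. Since $x$ attains $V_i$, the claim follows.

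**Step 4: counting.** Put $s=\ell^{-5/2}$, and let $Z$ be a cube containing $x$.

Suppose first that $Z$ is $s$-degenerate. Since $Z\subset B$ contains no critical point, it has a $2\delta$-near miss. By Lemmas 5.1 and 5.2, the probability that some cube has both properties is

$$
\widetilde{\mathcal O}\big(n^{d-1}\cdot s^{2/5}\cdot\delta n^{-d/2}\big)=\widetilde{\mathcal O}(n^{m/2}/\Lambda). \tag{9}
$$

Otherwise, Step 3 gives an index $i$ such that

$$
V_i\le2\delta\quad\text{and the upper right derivative of }V_i\text{ in }w_i\text{ is at most }-cs. \tag{10}
$$

By monotonicity, the values of $w_i$ satisfying (10) form a set of measure at most $2\delta/(cs)$. Given all other variables, (10) thus has probability at most $C\delta/s$.

There is also a constraint on the other samples. By (E.4), $S(y)=n(\mu(y)-\mu(x))+\widetilde{\mathcal O}(\sqrt\ell)$. Put $\ell'=\min\{\ell,\sqrt n\}$. Because $x,y\in\mathcal T$, Lemma 2.1(b) shows that $n(\mu(y)-\mu(x))$ has norm $\widetilde{\mathcal O}(\ell')$. Its component orthogonal to $y$ and $x^\star$ is $\widetilde{\mathcal O}(\sqrt n\,r)=\widetilde{\mathcal O}(\sqrt\ell)$.

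Hence $S(y)-w_iu_y(\theta_i)$, which does not depend on sample $i$, lies in a deterministic box of volume $\widetilde{\mathcal O}(\ell^{m/2}\ell'^2)$. By Lemma 3.1(a), this has probability $\widetilde{\mathcal O}(\ell^{m/2}\ell'^2n^{-d/2})$.

There are $\widetilde{\mathcal O}(r^{-m}n/\ell'^2)$ choices of $y$ and $n$ choices of $i$. By (2), $H_i$ meets $B$ with probability at most $Cr$. The total probability of the second case is therefore

$$
\widetilde{\mathcal O}\Big(\frac{r^{-m}n}{\ell'^2}\cdot nr\cdot\frac{\ell^{m/2}\ell'^2}{n^{d/2}}\cdot\frac\delta s\Big)
=\widetilde{\mathcal O}\Big(\frac{n^{m/2}}\Lambda\,\ell^{(9-m)/2}\Big). \tag{11}
$$

Since $m\ge9$, both (9) and (11) are $\widetilde{\mathcal O}(n^{m/2}/\Lambda)$. Their sum over the $\mathcal O(\log n)$ scales tends to zero when $A$ is large. ∎

## 6 Consequences for RCS

RCS splits $x$ into $N$ blocks. At iteration $k$ it takes $r^k\in\partial f(x^k)$, samples a block uniformly, and moves that block by $-\alpha$ times the corresponding block of $r^k$. Let $f$ be $\rho$-weakly convex, and let $f_\lambda$ be its Moreau envelope with $\lambda<1/\rho$.

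The guarantee in [1, Theorem 6.1(b)] requires $\alpha\le(1-\lambda\rho)/(8L_1^2\kappa_{\rm prox}^2\lambda)$. Here $L_1$ is the linear growth rate of the subgradients, and $\kappa_{\rm prox}$ is a constant for which

$$
\operatorname{dist}(x,\overline{\mathbb X})\le\kappa_{\rm prox}\|x-\operatorname{prox}_{\lambda f}(x)\|\qquad\text{for all }x.
$$

Since $\|x-\operatorname{prox}_{\lambda f}(x)\|\le\frac\lambda{1-\lambda\rho}\operatorname{dist}(0,\partial f(x))$, we have $\kappa_{\rm prox}\ge(1-\lambda\rho)\kappa_n/\lambda$. In the Gaussian model, $\rho$ and $L_1$ are of order one. With $\lambda=1/(2\rho)$, Theorem 4.1 thus forces $\alpha=\widetilde{\mathcal O}(n^{-(d-2)})$.

This restriction comes from the analysis. The argument of [1], which builds on [15], needs only a bound on $\|x\|$, and such a bound is available directly.

**Proposition 6.1 (a guarantee without $\kappa_n$).** *Consider (1) with arbitrary data. Let $\varsigma>0$ and $\rho/2$ be the least and largest eigenvalues of $\frac1n\sum_ia_ia_i^\top$. Put $\bar b=\frac1n\sum_ib_i^2$ and $\lambda=1/(2\rho)$. If $0<\alpha\le\varsigma^2/(16\rho^3)$, then RCS satisfies*

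$$
\min_{0\le k\le T}\mathbb E\|\nabla f_\lambda(x^k)\|^2\le\frac{8Nf(x^0)}{\alpha(T+1)}+\frac{32\rho^3\bar b}{\varsigma}\,\alpha .
$$

*Proof.* The function $f$ is $\rho$-weakly convex, and every $r\in\partial f(x)$ satisfies $\|r\|\le\rho\|x\|$. The recursion in the proof of [1, Lemma 6.1], before any error bound is used, therefore reads

$$
\mathbb E[f_\lambda(x^{k+1})\mid x^k]\le f_\lambda(x^k)-\frac\alpha{4N}\|\nabla f_\lambda(x^k)\|^2+\frac{\rho^3\alpha^2}N\|x^k\|^2. \tag{12}
$$

Each chain rule multiplier satisfies $\xi_i(a_i^\top x)^2\ge(a_i^\top x)^2-2b_i^2$. Hence $r^\top x\ge2\varsigma\|x\|^2-4\bar b$, which gives $\|x\|\le\|r\|/(2\varsigma)+\sqrt{2\bar b/\varsigma}$.

Apply this at the point $x-\lambda\nabla f_\lambda(x)$, where $\nabla f_\lambda(x)$ is a subgradient. Since $\lambda\le1/(2\varsigma)$, we obtain

$$
\|x\|^2\le2\|\nabla f_\lambda(x)\|^2/\varsigma^2+4\bar b/\varsigma .
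$$

Insert this in (12), sum over $k$, and use $0\le f_\lambda\le f$. ∎

In the Gaussian model $(\rho,\varsigma,\bar b)\to(2,1,1)$, so the constants in this bound stay of order one.

## 7 Conclusion

For Gaussian measurements in a fixed dimension $d\ge11$, the global metric subregularity constant of robust phase retrieval is $n^{d/2-1}$ up to logarithmic factors. The growth is caused by nearly critical points close to the critical sphere of the population objective. It is consistent with sharpness at the signal, and the guarantee for RCS need not depend on it. We have not determined the exponent for $d\le10$, or whether the logarithms are needed. Our constants depend on $d$, so the regime in which $n$ is proportional to $d$ also remains open.

## Appendix A

### A.1 Proof of Lemma 2.1

If $x\in\mathbb Rx^\star$ and $x\ne\pm x^\star$, then $\bar M(x)=\pm I$ and (a) is clear. Otherwise, write

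$$
xx^\top-x^\star x^{\star\top}=p^2e_+e_+^\top-q^2e_-e_-^\top,
$$

with $p,q>0$ and $e_\pm$ orthonormal. Comparing entries, and choosing the signs of $e_\pm$, we find $\tau\in\mathbb R$ such that

$$
x=p\cosh\tau\,e_++q\sinh\tau\,e_-,\qquad x^\star=p\sinh\tau\,e_++q\cosh\tau\,e_- .
$$

Put $\varphi=\arctan(p/q)$. Integration in polar coordinates in the plane of $e_\pm$ shows that $\bar M(x)$ has the eigenvalues

$$
\lambda_\pm=\frac{4\varphi}\pi-1\pm\frac2\pi\sin2\varphi\quad\text{on }e_\pm,\qquad
\lambda_0=\frac{4\varphi}\pi-1\quad\text{on }\{e_+,e_-\}^\perp .
$$

The function $\lambda_+$ has a single zero $\varphi_0$ in $[0,\pi/2]$. This zero is simple and lies in $(0,\pi/4)$. At $\varphi_0$, both $\lambda_-$ and $\lambda_0$ are negative. Set $r_\star=\tan\varphi_0$. We have

$$
\frac{\|\mu(x)\|^2}{\|x\|^2}=\frac{\lambda_+^2\sin^2\varphi+\lambda_-^2\cos^2\varphi\tanh^2\tau}{\sin^2\varphi+\cos^2\varphi\tanh^2\tau}. \tag{13}
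$$

Suppose that (13) tends to zero along a sequence. Then $\varphi$ stays away from $0$, where $\lambda_\pm=-1$. Hence $\varphi\to\varphi_0$, and then $\tau\to0$. Since $\|x^\star\|=1$, we get $q\to1$ and $\operatorname{dist}(x,r_\star\mathbb S)\to0$. This proves (a) for any $z_0>0$.

Near $r_\star\mathbb S$ the eigenvalues $p^2$ and $-q^2$ are simple, so $\bar M$ is smooth. Rotational invariance gives the stated form of $\mu$. The coordinate $z$ is a smooth function of $(\varphi,\tau)$ that vanishes at $(\varphi_0,0)$. So (13) gives

$$
\|h(z)\|\ge c(|\varphi-\varphi_0|+|\tau|)\ge c\|z\|.
$$

Thus $Dh(0)$ is invertible, and (b) holds for small $z_0$. On $r_\star\mathbb S$ we have $e_+=x/\|x\|$, so (c) follows by continuity. ∎

### A.2 Proof of Lemma 2.2

Each statement below holds outside a negligible event. The bound on the weights follows from the $\chi^2$ tail. By (2), Chernoff's inequality, and a union bound over a $1/n$-net of the unit sphere and dyadic values of $r$,

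$$
\#\{i:|\theta_i^\top p|\le r\}\le C(nr+\log^2n)\qquad\text{for all unit }p\text{ and all }r>0. \tag{14}
$$

This gives (E.1).

For $x\in U$, the angle between $x-x^\star$ and $(1+r_n)x-x^\star$ is at least $cr_n$. So, with probability at least $cr_n$, their inner products with $\theta$ have opposite signs and moduli greater than $2/n$. A union bound over a $1/n$-net of $U$ gives (E.2).

For $x\ne\pm x^\star$ we have $\sigma_x(\theta)=\operatorname{sign}(\theta^\top p)\operatorname{sign}(\theta^\top q)$, where $p,q$ are the unit vectors along $x\mp x^\star$. Replace $p,q$ by their nearest net points. By (14), this changes $M(\xi)$ by $\mathcal O(\log^4n)$. By (2), it changes $n\bar M(x)$ by $\mathcal O(1)$. Bernstein's inequality and a union bound over pairs of net points now give (E.3).

For two pairs of net points at distance $r$, the corresponding summands differ only on an event of probability at most $Cr$ that is independent of the weight. By Bernstein's inequality, the centered sum of the differences is at most $(\log n)^2\sqrt{1+nr}$, simultaneously for all such pairs. On $U$, the map $x\mapsto(p,q)$ is Lipschitz. Hence, with $\xi'=(\sigma_{x'}(\theta_i))_i$,

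$$
\|M(\xi)-M(\xi')-n(\bar M(x)-\bar M(x'))\|\le(\log n)^5\sqrt{1+n\|x-x'\|}.
$$

Apply this matrix to $x$ and add $(M(\xi')-n\bar M(x'))(x-x')$, which is controlled by (E.3). The result is (E.4). ∎
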